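# The number of irrelevant variables selected by leave-one-out cross-validation in penalized modal regression with independent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Oracle properties of penalized modal regression are proved for deterministic penalty levels, but the level actually used is chosen by leave-one-out cross-validation. We determine the effect of this choice when the number of candidate covariates grows like a power of the sample size. We assume independent covariates, a very sparse model with signals above the noise level, and a smooth loss whose mean curvature exceeds the concavity of the penalty. The local solution near the truth is followed along a fine grid of penalty levels. In a linear model with $d$ covariates, the number of irrelevant variables selected by SCAD, divided by $4\log^2d$, converges in law to the location of the minimum of a Brownian motion with unit drift. The true model is found with probability asymptotic to $1/\log d$. In a partially linear varying coefficient model with $p$ Gaussian covariates in the nonparametric part, the same law holds with normalization $16\log^2p$. The relevant coefficients nevertheless keep their oracle efficiency. We give the corresponding laws for MCP and, in the linear model, for the lasso. Finally, we show that a simple modification of the cross-validation score restores selection consistency for SCAD and MCP.

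**Keywords** Partially linear varying coefficient model · Modal regression · Cross-validation · Variable selection · Oracle property · Random walk

## 1 Introduction

The semiparametric partially linear varying coefficient model (SPLVCM) relates a response $Y$ to covariates $(U,\mathbf X,\mathbf Z)$ through

$$Y=\mathbf X^T\boldsymbol\alpha(U)+\mathbf Z^T\boldsymbol\beta+\varepsilon,\tag{1}$$

where $\boldsymbol\alpha$ consists of $p$ unknown functions on $[0,1]$ and $\boldsymbol\beta\in\mathbb R^d$. For $p=0$ it is the linear model.

Zhao et al. (2014) selected variables in both parts of (1) by combining splines, the modal criterion of Yao et al. (2012) and the SCAD penalty of Fan and Li (2001). Their data analysis also uses the MCP (Zhang 2010) and the lasso (Tibshirani 1996). They state the oracle property for a deterministic penalty level $\lambda$, and they compute the estimator with $\lambda$ chosen by leave-one-out cross-validation (CV). This gap is common in the literature on variable selection. It leaves open which parts of the oracle property belong to the cross-validated estimator.

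In fixed dimension, tuning for prediction is known to overfit with positive probability. This was shown by Shao (1993) for subset selection, by Leng et al. (2006) for the lasso, and by Wang et al. (2007) for SCAD with generalized CV. For nested models, Shibata (1976) and Woodroofe (1982) described the number of superfluous parameters through the minimum of a random walk with fixed positive drift. Homrighausen and McDonald (2014) and Dæhlen et al. (2026) studied the effect of leave-one-out tuning on estimation.

In high dimension, Chetverikov et al. (2021) bounded the error and the size of the $K$-fold cross-validated lasso up to logarithmic factors. Miolane and Montanari (2021) and Rahnama Rad and Maleki (2020) studied risk estimation when the dimension is proportional to $n$. Consistent selection with concave penalties has been obtained from information criteria that charge at least order $\log d$ per variable (Fan and Tang 2013; Wang et al. 2013). To our knowledge, none of this work gives the order or the limit law of the number of variables falsely selected by leave-one-out CV in a very sparse model.

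The aim of this paper is to find that law, for independent covariates and under conditions (C1)–(C5) below. The reason for the law is that CV is *critical*. Along the penalty path, the optimism added by an irrelevant variable and its gain in fit cancel to first order. The CV curve is therefore a random walk whose drift is only of order $1/\log d$, and its minimum occurs after order $\log^2d$ steps. Since the balance is exact, a modest increase in the weight of the optimism changes the outcome. This yields a consistent tuning rule which involves no factor $\log d$.

The proof compares CV with the unbiased risk estimate of Stein (1981), which Donoho and Johnstone (1995) used to choose thresholds. The link between CV and such estimates goes back to Stone (1977); see also Efron (2004). Related leave-one-out expansions appear in Rahnama Rad and Maleki (2020) and Stephenson and Broderick (2020). Here we need an expansion of the unnormalized CV sum whose error tends to zero near the minimum.

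Section 2 defines the estimator. Section 3 gives the limit laws, and Sect. 4 treats the modified tuning rule. Section 5 discusses the scope of the results. The conditions and proofs are in the Appendix.

## 2 Robust estimation method

### 2.1 Modal regression

Modal regression with a fixed bandwidth $h$ uses as its loss $\rho$ a positive multiple of $-\phi_h$, where $\phi_h$ is the $N(0,h^2)$ density. We allow any loss whose second derivative is bounded and Lipschitz. Put

$$\psi=\rho',\qquad F=\mathrm E\psi'(\varepsilon),\qquad G=\mathrm E\psi(\varepsilon)^2 .$$

We require $F>0$ and that $\psi(\varepsilon)$ be centred and sub-Gaussian. For the modal loss this holds for every symmetric unimodal error density, including the Cauchy. For least squares it holds for centred sub-Gaussian errors.

### 2.2 Estimation method for SPLVCM

We observe $n$ independent copies of (1) and consider two cases.

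* **Case L.** The model is linear, $d$ grows like a power of $n$, and we set $q=1$.
* **Case V.** The number $p$ grows like a power of $n$, and each $\alpha_j$ is approximated in a spline space of dimension $q\asymp n^{1/(2r+1)}$, where $r>2$ is the smoothness.

Both $p$ and $d$ may greatly exceed $n$.

Let $B(u)$ be an $L^2[0,1]$-orthonormal basis of the spline space. The design vector $\mathbf W$ has blocks $X_jB(U)$ and $Z_k$. The parameter $\theta$ has corresponding blocks $\theta_j$ of size $q_j\in\{q,1\}$. Let $\theta_0$ consist of $\boldsymbol\beta$ and the coefficients of best uniform spline approximations to the $\alpha_j$. Its $s$ nonzero blocks are called *relevant* and form the set $\mathcal A$. The penalized criterion is

$$\sum_{i=1}^n\rho(Y_i-\mathbf W_i^T\theta)+n\sum_jp_\lambda(\|\theta_j\|).\tag{2}$$

The following table gives each penalty, its concavity $\gamma$, and a constant $c$ used below. We assume $F>\gamma$, which can be arranged by rescaling the loss or increasing $a$.

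| Penalty | $p_\lambda'(x)$, $x>0$ | $\gamma$ | $c$ |
|---|---|---|---|
| SCAD | $\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ | $1/(a-1)$ | $1$ |
| MCP | $(\lambda-x/a)_+$ | $1/a$ | $aF/(aF-1)$ |
| Lasso | $\lambda$ | $0$ | $1$ |

As is usual for nonconvex criteria, we study the local solution. Let $\bar m=n^{1-\iota/2}/q^4$, where $\iota>0$ is the small constant in the Appendix. Let $\Theta_n$ be the set of $\theta$ such that $\theta-\theta_0$ has at most $\bar m$ nonzero blocks and $n\|\theta-\theta_0\|^2\le\bar mG/F^2$.

Let $\hat\theta_\lambda$ be the stationary point of (2) in $\Theta_n$. Let $\hat\theta_\lambda^{(-i)}$ be the corresponding point when the $i$th loss term is deleted. Lemma 2 shows that, with probability tending to one, these points exist and are unique for all the values of $\lambda$ considered. For a convex loss with the lasso they are global minimizers. Define

$$\mathrm{CV}(\lambda)=\sum_i\rho(Y_i-\mathbf W_i^T\hat\theta^{(-i)}_\lambda),\qquad \mathrm{Err}(\lambda)=\sum_i\rho(Y_i-\mathbf W_i^T\hat\theta_\lambda).$$

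## 3 Variable selection by cross-validation

Let $\hat\lambda$ be any minimizer of CV over a grid satisfying (C5). The grid is fine near the level at which irrelevant variables begin to enter. It may extend to fits containing about $n^{1-\iota}/q^4$ of them.

Write $\hat\theta=\hat\theta_{\hat\lambda}$, and let $\hat N$ be the number of irrelevant blocks selected. Put

$$v_n=2\log d\ \text{ in Case L},\qquad v_n=4\log p\ \text{ in Case V}.$$

For a standard Brownian motion $\mathbb B$, let

$$\mathcal T=\operatorname*{argmin}_{u\ge0}\{\mathbb B(u)+u\}.$$

This classical variable is almost surely positive and has mean $1/2$.

**Theorem 1** *Suppose that (C1)–(C5) hold and the penalty is SCAD or MCP. Then*

(i) *with probability $1-o(1/\log n)$, every relevant block is selected and, in Case V, no irrelevant $Z_k$ is selected;*

(ii) $c^2\hat N/v_n^2\xrightarrow{\rm d}\mathcal T$;

(iii) *the selected model is the true model with probability $\{2c+o(1)\}/v_n$.*

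*Remark 1* For SCAD, the limits do not depend on the error distribution, the loss, the bandwidth or $a$. Replacing scalar coefficients by unknown functions multiplies the limiting number of false selections by four, whatever the smoothness $r>2$.

Thus the selection half of the oracle property fails with probability tending to one. The estimation half survives. Let $\hat\theta^{\rm or}$ be the unpenalized local fit that uses only the blocks in $\mathcal A$.

**Theorem 2** *Under the conditions of Theorem 1,*

(i) *$\sqrt n\|\hat\theta_{\mathcal A}-\hat\theta^{\rm or}\|\to0$ in probability. For any fixed number of relevant linear coefficients, the variables $\sqrt n(\hat\beta_k-\beta_k)$ converge jointly to independent $N(0,G/F^2)$ variables;*

(ii) *jointly with Theorem 1(ii),*

$$\frac{nF^2}{Gv_n}\sum_{j\notin\mathcal A}\|\hat\theta_j\|^2\xrightarrow{\rm d}2\mathcal T .$$

For the lasso, the bias of the relevant coefficients pushes $\hat\lambda$ further down. A transition occurs when $s$ is of order $\log d$.

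**Theorem 3** *Suppose that (C1)–(C5) hold in Case L, the penalty is the lasso, and $s/(s+v_n)\to\varpi\in[0,1]$. Then*

$$\frac{\hat N}{v_n(s+v_n)}\xrightarrow{\rm d}\operatorname*{argmin}_{u>0}\big\{\sqrt{1-\varpi}\,\mathbb B(u)+u-\varpi\log u\big\}.$$

*If also $s\to\infty$, then $n\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2=\{2+o_p(1)\}(G/F^2)\,s\log d$.*

*Remark 2* When $s=o(\log d)$, the cross-validated lasso and SCAD have the same limit law for $\hat N$. When $s/\log d\to\infty$, the lasso selects $\{2+o_p(1)\}s\log d$ irrelevant variables, while the law for SCAD is unchanged.

## 4 Selection of tuning parameter

The difference $\mathrm{CV}-\mathrm{Err}$ estimates the optimism of the fit. For $\kappa>0$, consider

$$\mathrm{CV}_\kappa(\lambda)=\mathrm{CV}(\lambda)+\kappa\{\mathrm{CV}(\lambda)-\mathrm{Err}(\lambda)\}.\tag{3}$$

Inflating a resampling penalty is an established device (Arlot 2009). Criterion (3) needs only the full and leave-one-out fits, and no estimate of $F$ or $G$. Let $\pi(\kappa)$ be the positive root of

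$$1-\pi=e^{-(1+\kappa)\pi}.$$

**Theorem 4** *Suppose that the conditions of Theorem 1 hold, and let $\hat\lambda$ minimize (3) over the grid.*

(i) *In Case V, for every fixed $\kappa>0$, the true model is selected with probability tending to one.*

(ii) *In Case L, this probability tends to $\pi(\kappa)$ for fixed $\kappa>0$. It tends to one if $\kappa=\kappa_n\to\infty$ and $\kappa_n\le\log n$.*

*In each of these situations, the conclusion of Theorem 2(i) holds.*

*Remark 3* The number $\pi(\kappa)$ is the survival probability of a branching process with Poisson$(1+\kappa)$ offspring. For $\kappa=1,2,4$ it equals $0.797$, $0.940$ and $0.993$. The sequence $\kappa_n$ may diverge arbitrarily slowly, even when $d$ is a large power of $n$.

## 5 Concluding remarks

Under our conditions, leave-one-out tuning of SCAD and MCP preserves oracle efficiency and selects order $\log^2n$ irrelevant variables. Criterion (3), with $\kappa$ as in Theorem 4, recovers the full oracle property.

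The results have several limits.

* The covariates are independent, and the bandwidth and knots are deterministic.
* The grid excludes nearly saturated fits and very large penalty levels.
* One $\lambda$ is used for all blocks. The adaptive weights of Zhao et al. (2014) require an unpenalized fit, which is unavailable when there are more parameters than observations, and they are not covered.
* The approximations improve only logarithmically with the dimension, so the constants should not be expected to be accurate for a few covariates.

## 6 Appendix

Let $A\ge1$ be a constant. Let $\iota\in(0,1)$ be a constant small enough that $q^5\le n^{1-\iota}$ for large $n$, which is possible because $r>2$.

Let $M$ be the number of irrelevant $Z_k$ in Case L, and the number of irrelevant $X_j$ in Case V. Call these the *noise blocks*. Put $\Lambda(t)=M\Pr(\chi_q>t)$, where $\chi_q^2$ is chi-squared with $q$ degrees of freedom.

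(C1) In Case L, $p=0$ and $n^{1/A}\le d\le n^A$. In Case V, $n^{1/A}\le p\le n^A$, $d\le n^A$, and $U$ is uniform on $[0,1]$. The $\alpha_j$ lie in a fixed Hölder ball of order $r>2$. The splines have fixed order at least $r$, equally spaced knots and dimension $q\asymp n^{1/(2r+1)}$.

(C2) The variables $U,\varepsilon,X_j,Z_k$ are mutually independent. The $X_j$ are standard normal. The $Z_k$ have mean zero and variance one, and are uniformly sub-Gaussian.

(C3) The loss and the error law are fixed. The function $\psi'$ is bounded and Lipschitz, $\psi(\varepsilon)$ is centred and sub-Gaussian, $G>0$ and $F>\gamma$.

(C4) $s\le\log^An$, and $\|\theta_{0j}\|\ge n^\iota\sqrt{q/n}$ whenever the corresponding coefficient in (1) is nonzero.

(C5) The grid is deterministic and has at most $\log^An$ points. In terms of $t=\lambda\sqrt{n/G}$, each point satisfies

$$\sqrt q\le t\le\sqrt q\log^An,\qquad\Lambda(t)\le n^{1-\iota}/q^4.$$

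Whenever $n^{-\iota}\le\Lambda(t)\le n^\iota$, the interval $[t,t+\log^{-2}n]$ contains a grid point.

Below, $C$ denotes a constant and $L$ a constant multiple of a fixed power of $\log n$. Both may change from line to line. "With high probability" means with probability $1-O(n^{-\iota'})$ for some $\iota'>0$. Set

$$\omega=n^{-\iota/21},\qquad\delta=\omega^3/q,\qquad\tau=\omega^2/\sqrt q,\qquad\Lambda_1=\Lambda(t)+1 .$$

Note that $\Lambda_1+q\le Cn^{-\iota/2}\bar m$ on the grid.

### Preliminaries

Divide $Y$ and $\theta$ by $\sqrt G/F$, and divide the criterion by $G/F$. We may then assume that $F=G=1$ and that the concavity of the penalty is less than one. Put

$$w_i=\mathbf W_i/\sqrt n,\quad\mu=\sqrt n\,\theta_0,\quad\Delta=\sqrt n(\theta-\theta_0),\quad e_i=Y_i-\mathbf W_i^T\theta_0,\quad z=\sum_iw_i\psi(e_i).$$

The set $\Theta_n$ becomes the set $\mathcal D$ of $\Delta$ with at most $\bar m$ nonzero blocks and $\|\Delta\|^2\le\bar m$. Define $\Xi$ by

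$$\sum_iw_i\psi(e_i-w_i^T\Delta)=z-\Delta+\Xi(\Delta).$$

The proximal problem for the penalty is strictly convex. Its solution map $\mathbf T$ acts on each block as $y\mapsto g(\|y\|)y/\|y\|$. The function $g=g_t$ has these properties:

* It is continuous, piecewise linear and zero on $[0,t]$, and $0\le x-g(x)\le t$.
* It has at most three kinks, at fixed multiples of $t$.
* Its slopes beyond $t$ lie in $[1,C]$, and the first of them is $c$.
* Beyond the last kink, $g(x)=x$ for SCAD and MCP, and $g(x)=x-t$ for the lasso.

Take $g'$ to be the left derivative. With $x=\|y\|$ and $u=y/x$, the Jacobian of $\mathbf T$ in a block is

$$g'(x)uu^T+\frac{g(x)}x(I-uu^T).\tag{4}$$

We also need some facts about $\chi_q$. Let $f$ be its density, $H$ its increasing hazard rate, and

$$b(x)=-(\log f)'(x)=x-(q-1)/x.$$

For $x>\sqrt{q-1}$ we have $1\le b'\le2$ and $|b''|\le2/b$. The identity $1/H(x)=\int_0^\infty\exp(-\int_x^{x+y}b)\,dy$ then gives

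$$b\le H\le b+2,\qquad H=b+b'/b+O(b^{-3})\quad(b\to\infty),\tag{5}$$

uniformly in $q$.

Let $R_*=\sqrt q+C\sqrt{\log n}$ with $C$ large. Since $\Pr(\chi_q>\sqrt q+x)\le e^{-x^2/2}$, we have $\Lambda(R_*)\le n^{-2}$. Also $H\le C\sqrt{\log n}$ on $[0,R_*+2]$.

Define $t_*$ by $\Lambda(t_*)=1$, and put $\eta=b(t_*)$. We have $\log M=\int_{\sqrt{q-1}}^{t_*}H+O(1)$. On this interval $b'=1$ in Case L, and $b'\to2$ uniformly in Case V. Hence

$$\eta^2/v_n\to1.\tag{6}$$

**Lemma 1** *On a possibly enlarged probability space there are independent $\chi_q$ variables $R_j$, one for each noise block, such that the following hold with high probability.*

(a) *For all $i$ and $j$,*

$$|\psi(\varepsilon_i)|\le L,\qquad|e_i-\varepsilon_i|+\|w_{ij}\|\le L\sqrt{q/n},\qquad\|z_j\|\le L\sqrt{q_j}.$$

*The matrices $V_j=\sum_i\psi(\varepsilon_i)^2w_{ij}w_{ij}^T$ satisfy $\|V_j-I\|\le Lq/\sqrt n$.*

(b) *If $v$ has at most $4\bar m$ nonzero blocks, then $\sum_i(w_i^Tv)^2\le2\|v\|^2$. If $\Delta,\Delta'\in\mathcal D$ and $J$ is a set of at most $2\bar m$ blocks, then*

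$$\|\{\Xi(\Delta)-\Xi(\Delta')\}_J\|\le\delta\|\Delta-\Delta'\|.$$

(c) *For every noise block, $|\,\|z_j\|-R_j|\le\tau$ and $R_j\le R_*$.*

(d) *For every grid point, the set $\mathcal N_t=\{j:R_j>t-4\tau\}$ has at most $L\Lambda_1$ elements. At most $\omega\Lambda_1$ of the $R_j$ are within $4\tau$ of a kink of $g_t$.*

*Proof* Standard spline theory gives $\|B(u)\|^2\le Cq$ and a uniform approximation error $O(q^{-r})=O(\sqrt{q/n})$ (Schumaker 1981). Sub-Gaussian tails then give the first two bounds in (a).

We prove (b) next. Call $v$ sparse if it has at most $4\bar m$ nonzero blocks. For a unit vector $v$, the variable $\mathbf W^Tv$ is conditionally sub-Gaussian given $U$. Its conditional variance has mean one and is at most $Cq$. Thus $\mathrm E(\mathbf W^Tv)^{2l}\le l!\,C^lq^{l-1}$ for every $l\geq1$.

Apply Bernstein's inequality on a $1/4$-net of each sparse unit sphere. The logarithm of the total number of net points is at most $C\bar mq\log n$. Uniformly over sparse unit $v$, we obtain

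$$\Big|\sum_i(w_i^Tv)^2-1\Big|+\Big|\sum_i\psi'(\varepsilon_i)(w_i^Tv)^2-1\Big|\le Lq\sqrt{\bar m/n}=Ln^{-\iota/4}/q.\tag{7}$$

By the usual norm bound for sub-Gaussian matrices and a union bound, every submatrix of the raw covariate matrix with $l$ rows and at most $4\bar m$ columns has squared norm at most $L(l+\bar m)$. Since $\|B\|^2\le Cq$, it follows that

$$\sum_{i\in\mathcal I}(w_i^Tv)^2\le Lq(|\mathcal I|+\bar m)/n\tag{8}$$

for all index sets $\mathcal I$ and all sparse unit $v$.

Let $\Delta$ lie on a segment between two points of $\mathcal D$, and put $x=(q\bar m/n)^{1/3}=n^{-\iota/6}/q$. By (7), at most $2\bar m/x^2$ indices have $|w_i^T\Delta|>x$. On these indices use (8) and the boundedness of $\psi'$. On the others use its Lipschitz property. This gives

$$\sum_i|\psi'(e_i-w_i^T\Delta)-\psi'(\varepsilon_i)|(w_i^Tv)^2\le Lx+Lq\bar m/(nx^2)\le Lx .$$

Together with (7), this bounds by $\delta$ the norm of $\Xi'(\Delta)=I-\sum_i\psi'(e_i-w_i^T\Delta)w_iw_i^T$ on any $4\bar m$ blocks. Integrating along the segment proves (b).

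The bound on $V_j$ follows from the same Bernstein argument in a single block, after truncating $\psi(\varepsilon_i)$ at $\log n$. For a scalar block, $z_j$ is conditionally sub-Gaussian given the $e_i$, so $|z_j|\le L$. For a spline block, the coordinates of $\sum_iw_{ij}\psi(\varepsilon_i)$ are conditionally normal with total variance at most $Lq$, so its norm is at most $L\sqrt q$. By (7), replacing $\varepsilon_i$ with $e_i$ changes this vector by at most $C\{\sum_i(e_i-\varepsilon_i)^2\}^{1/2}\le L\sqrt q$. This completes (a).

For (c), condition on all the $(U_i,e_i)$. The scores of the noise blocks are then independent, with common covariance $\hat V=n^{-1}\sum_i\psi(e_i)^2B(U_i)B(U_i)^T$, where $B=1$ in Case L. The preceding bounds give $\|\hat V-I\|\le Lq^{3/2}/\sqrt n$. In Case V we can write $z_j=\hat V^{1/2}\zeta_j$ with independent standard normal vectors $\zeta_j$.

In Case L we use Sakhanenko's inequality (see Shao 1995). For $\nu>2$, a sum of independent centred variables $y_i$ can be coupled with a centred normal variable of the same variance, so that the $\nu$th absolute moment of the difference is at most $C_\nu\sum_i\mathrm E|y_i|^\nu$. The quantile coupling minimizes this moment. Apply it conditionally to each $z_j$. Markov's inequality with a large fixed $\nu$ gives independent standard normal $\zeta_j$ with $\max_j|z_j-\hat V^{1/2}\zeta_j|\le n^{-1/4}$.

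In both cases, $\|(\hat V^{1/2}-I)\zeta_j\|\le Lq^2/\sqrt n\le\tau/2$. Taking $R_j=\|\zeta_j\|$ proves (c).

Part (d) follows from (c) if $t>R_*+1$. Otherwise, the bound on $H$ gives $\Lambda(t-4\tau)\le2\Lambda(t)$, and Chernoff's inequality bounds $|\mathcal N_t|$. Since $Mf=H\Lambda$, the expected number of $R_j\le R_*$ within $4\tau$ of a kink is at most $L\tau\Lambda_1$. This number exceeds $\omega\Lambda_1$ with probability at most $L\omega$. A union bound over the grid finishes the proof. □

Put $N(t)=\#\{j:R_j>t\}$. We now regard CV and Err as functions of $t$. Let $\mathbb I=1$ for the lasso in Case L, and $\mathbb I=0$ for SCAD and MCP.

**Lemma 2** *On the event of Lemma 1, for large $n$ and every grid point, the full and leave-one-out problems each have exactly one stationary point in $\mathcal D$. There are random variables $C_1,C_2$, not depending on $t$, such that*

$$\mathrm{Err}(t)=C_1+\mathbb I\,st^2/2+\sum_j\{\tfrac12g(R_j)^2-R_jg(R_j)\}+O(\omega\Lambda_1),\tag{9}$$

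$$\mathrm{CV}(t)-\mathrm{Err}(t)=C_2+\sum_j\{g'(R_j)+(q-1)g(R_j)/R_j\}+O(\omega\Lambda_1).\tag{10}$$

*The full fit $\Delta_0$ and the vector $\Delta^*=\mathbf T(\mu+z)-\mu$ satisfy*

$$\|\Delta_0-\Delta^*\|\le L\delta\sqrt{\Lambda_1+q}.\tag{11}$$

*If $\Lambda(t)$ is at most a fixed power of $\log n$, the selected blocks are exactly those in $\mathcal A$ and the noise blocks with $R_j>t$.*

*Proof* **Step 1: the stationary points.** Let $w_0=0$ and $e_0=0$, so that the index $i=0$ represents the full sample. The stationary points of the $i$th problem are the fixed points of

$$\Phi_i(\Delta)=\mathbf T\{\mu+z+\Xi(\Delta)-w_i\psi(e_i-w_i^T\Delta)\}-\mu .$$

A relevant block of $\Delta^*$ has norm at most $\|z_j\|+t\le L\sqrt q$. At most $L\Lambda_1$ noise blocks of $\Delta^*$ are nonzero. Each has norm at most $L$, because $t\ge\sqrt q$ and $R_j\le R_*$. In Case V the irrelevant scalar blocks have $|z_j|\le L<t/2$. Hence $\|\Delta^*\|^2\le L(\Lambda_1+q)$.

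Say that $\Delta\in\mathcal D$ *disturbs* block $j$ if $\|\Xi(\Delta)_j\|>\tau$. Since $\Xi(0)=0$, Lemma 1(b) shows that the number of disturbed blocks is at most

$$\delta^2\|\Delta\|^2/\tau^2=\omega^2\|\Delta\|^2/q.\tag{12}$$

Every block of $w_i\psi(e_i-w_i^T\Delta)$ has norm at most $L\sqrt{q\bar m/n}\le\tau$. Therefore $\Phi_i(\Delta)$ is supported on $\mathcal A$, $\mathcal N_t$ and the disturbed blocks. These number fewer than $\bar m$.

For $|J|\le2\bar m$ we have $\|w_{iJ}\|^2\le Lq\bar m/n\le\delta$. By Lemma 1(b) and the Lipschitz property of $\mathbf T$, the map $\Phi_i$ is $C\delta$-Lipschitz on $\mathcal D$. Also $\|\Phi_i(0)-\Delta^*\|\le1$. Thus $\Phi_i$ is a contraction of the closed set $\mathcal D$ into itself. Its unique fixed point $\Delta_i$ satisfies $\|\Delta_i\|^2\le L(\Lambda_1+q)$, and (11) follows.

By (12), $\Delta_i$ disturbs at most $L\omega^2(\Lambda_1/q+1)$ blocks. The count is an integer and $L\omega^2\to0$, so it is at most

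$$L\omega^2\Lambda_1/q.\tag{13}$$

If $\Lambda_1$ is bounded by a power of $\log n$, there are no disturbed blocks. By Lemma 1(d), there are then also no $R_j$ near a kink. Together with (C4), this proves the assertion about the selected blocks.

**Step 2: the training error.** Integrating the definition of $\Xi$ from $0$ to $\Delta_0$ gives

$$\mathrm{Err}(t)-\sum_i\rho(e_i)=\tfrac12\|\Delta_0\|^2-z^T\Delta_0+O(\delta\|\Delta_0\|^2).$$

On the union of the supports of $\Delta_0$ and $\Delta^*$, the norm of $z$ is at most $L\sqrt{q\Lambda_1}$. By (11), we may replace $\Delta_0$ by $\Delta^*$ with total error at most $L\delta q\Lambda_1=L\omega^3\Lambda_1$.

By (C4), a relevant block then contributes $(\mathbb I\,t^2-\|z_j\|^2)/2$. A noise block contributes $g(x)^2/2-xg(x)$ at $x=\|z_j\|$. Replacing $\|z_j\|$ by $R_j$ costs at most $L\sqrt q\,\tau=L\omega^2$ for each $j\in\mathcal N_t$, and nothing for the other blocks. This proves (9).

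**Step 3: deletion of one observation.** Let $y_i$ be the argument of $\mathbf T$ in $\Phi_i(\Delta_i)$. Put $r_i=e_i-w_i^T\Delta_0$ and $r_i^-=e_i-w_i^T\Delta_i$. Let $D_i$ be the block diagonal matrix obtained by averaging (4) over the segment from $y_0$ to $y_i$. Then

$$\Delta_i-\Delta_0=D_i\{\Xi(\Delta_i)-\Xi(\Delta_0)-w_i\psi(r_i^-)\}.\tag{14}$$

This identity is exact, even if the support changes.

We have $\|D_i\|\le C$. Since $\mathbf T$ vanishes on a convex set in each block, $D_i$ has at most $L\Lambda_1$ nonzero blocks. On these blocks the squared norm of $w_i$ is at most $\ell=Lq\Lambda_1/n\le\delta$. From (14) and Lemma 1(b),

$$\|\Delta_i-\Delta_0\|\le C\sqrt\ell\,|\psi(r_i^-)|,\qquad r_i^--r_i=\psi(r_i^-)\{w_i^TD_iw_i+O(\delta\ell)\}.$$

It follows that $\psi(r_i^-)=\psi(r_i)\{1+O(\ell)\}$. Taylor's formula now gives

$$\rho(r_i^-)-\rho(r_i)=\psi(r_i)^2\{w_i^TD_iw_i+O(\delta\ell)\}.$$

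We have $\sum_i(r_i-\varepsilon_i)^2\le L(\Lambda_1+q)$. By the Cauchy–Schwarz inequality, $\sum_i|\psi(r_i)^2-\psi(\varepsilon_i)^2|\le L\sqrt{n(\Lambda_1+q)}$. Summing over $i$, we obtain

$$\mathrm{CV}(t)-\mathrm{Err}(t)=\sum_i\psi(\varepsilon_i)^2w_i^TD_iw_i+O(L\omega^3\Lambda_1).\tag{15}$$

**Step 4: a common Jacobian.** We replace $D_i$ in (15) by the Jacobian $D^*$ at $\mu+z$.

At most $L(\Lambda_1+q)$ indices have $|r_i-\varepsilon_i|>1$. With either matrix, their total contribution is at most $L\ell(\Lambda_1+q)\le\omega^3\Lambda_1$.

For every other $i$, we have $|\psi(r_i^-)|\le L$ and $\|\Delta_i-\Delta_0\|\le1$. Each block of $y_i-y_0$ therefore has norm at most $\delta+L\sqrt{q/n}\le\tau$. In a block not disturbed by $\Delta_0$, the whole segment is thus within $2\tau$ of $\mu_j+z_j$. There are three kinds of block.

* A block disturbed by $\Delta_0$ causes an error of at most $C\operatorname{tr}V_j\le Cq$. By (13), the total is at most $L\omega^2\Lambda_1$.
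* In an undisturbed block outside $\mathcal A\cup\mathcal N_t$, both matrices vanish.
* In each remaining block, (4) gives $D_{ij}-D_j^*=\vartheta_{ij}u_ju_j^T+O(\tau/t)$ in operator norm. Here $u_j$ is the direction of $\mu_j+z_j$. The scalar $\vartheta_{ij}$ is bounded, and it is zero unless $j$ is a noise block with $R_j$ within $4\tau$ of a kink. The second term costs $O(q\tau/t)=O(\omega^2)$ per block. The first costs $O(u_j^TV_ju_j)=O(1)$ for each of at most $\omega\Lambda_1$ blocks.

The total error is $O(\omega\Lambda_1)$. Finally,

$$\sum_i\psi(\varepsilon_i)^2w_i^TD^*w_i=\sum_j\operatorname{tr}(D_j^*V_j)=\operatorname{tr}D^*+O(L\Lambda_1q^2/\sqrt n).$$

A relevant block contributes $q_j$ to the trace. For the noise blocks, use (4) and replace $\|z_j\|$ by $R_j$. This costs at most $L\omega^2$ per block of $\mathcal N_t$, and a further $O(1)$ per block near a kink. This proves (10). □

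Adding (9) and (10) gives

$$\mathrm{CV}(t)=C_1+C_2+\mathbb I\,st^2/2+Q(t)+O(\omega\Lambda_1),\tag{16}$$

where

$$Q(t)=\sum_j\xi_t(R_j),\qquad\xi_t=\tfrac12g_t^2+g_t'-b\,g_t .$$

Order the radii as $R_{(1)}>R_{(2)}>\cdots$, and put $\Gamma_k=\Lambda(R_{(k)})$. The $\Gamma_k/M$ are uniform order statistics. By Rényi's representation, the variables $E_l=l\log(\Gamma_{l+1}/\Gamma_l)$ are independent and standard exponential. Extend them to an infinite independent sequence, and set

$$S_k=\sum_{l\le k}(1-E_l),\qquad K=\lceil\log^{A+7}n\rceil .$$

**Lemma 3** *There is a sequence $o_n\to0$ such that the following hold with probability $1-o(1/\log n)$.*

(a) *Every grid point with $N(t)>K$ satisfies $\Lambda(t)\ge K/2$ and $Q(t)\ge\Lambda(t)/(C\log n)$.*

(b) *Every grid point with $N(t)=k\le K$ satisfies $\Lambda(t)\le2K$,*

$$Q(t)/c\ge S_k+(c-o_n)k/\eta^2-o_n,$$

*and*

$$\Big|\sum_j(R_j-t)_+^2-2k/\eta^2\Big|\le o_n(1+k/\eta^2).$$

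(c) *For each $0\le k\le K$, some grid point $t_k\in[R_{(k+1)},R_{(k+1)}+\log^{-2}n]$ satisfies*

$$Q(t_k)/c\le S_k+(c+o_n)k/\eta^2+o_n .$$

*Proof* Except on an event of probability $O(\log^{-2}n)$, we have $\Gamma_1\ge\log^{-2}n$ and $K/2\le\Gamma_{K+1}\le2K$. This gives the bounds on $\Lambda(t)$ in (a) and (b).

For (a), fix a grid point with $\Lambda(t)\ge K/2$. Since $(gf)'=(g'-bg)f$, we have $\mathrm E\xi_t=\mathrm Eg^2/2$. Also $g(x)\ge(x-t)_+$. The bound on $H$ therefore gives

$$\mathrm EQ(t)\ge\frac{\Lambda(t+\log^{-1/2}n)}{2\log n}\ge\frac{\Lambda(t)}{C\log n}.$$

We have $|\xi_t(x)|\le C\{1+b(x)^2\}1\{x>t\}$. Truncation at $R_*$ thus changes $\mathrm EQ(t)$ by $o(1)$. After truncation, the summands are bounded by $C\log n$ and their total variance is at most $C\Lambda(t)\log^2n$. By Bernstein's inequality, the truncated sum falls below half its mean with probability at most $\exp\{-\Lambda(t)/(C\log^4n)\}$. A union bound proves (a).

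For (b) and (c), put $\ell_n=\log\log n$ and consider the window $\{t:\log^{-2}n\le\Lambda(t)\le2K\}$. By (5), it has length $O(\ell_n/\eta)$. On it,

$$H=\eta+O(\ell_n/\eta),\qquad b'=b_*+O(\ell_n/\eta^2),$$

where $b_*=b'(t_*)$.

Take $t<R$ in the window, and put $x=\log\{\Lambda(t)/\Lambda(R)\}=\int_t^RH$. Then $x=O(\ell_n)$ and

$$R-t=(x/\eta)\{1+O(\ell_n/\eta^2)\}.\tag{17}$$

Integrating the expansion in (5) gives

$$b(R)(R-t)=x+b_*\eta^{-2}(x^2/2-x)+O(\ell_n^3/\eta^4).$$

Here $g_t(R)=c(R-t)$. Hence, uniformly,

$$\xi_t(R)/c=1-x+\eta^{-2}\{cx^2/2-b_*(x^2/2-x)\}+o(\eta^{-2}).\tag{18}$$

Now take $t=R_{(k+1)}$. The values $x_{jk}=\log(\Gamma_{k+1}/\Gamma_j)$, $j\le k$, are distributed as the order statistics of $k$ independent standard exponential variables. Their sum is $E_1+\cdots+E_k$.

The eighth moments of $\sum_j(x_{jk}-1)$ and $\sum_j(x_{jk}^2-2)$ are $O(k^4)$. Both sums are therefore bounded in absolute value by $k\eta^{-1/8}+\eta$ for all $k\le K$, except with probability

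$$C\sum_kk^4(k\eta^{-1/8}+\eta)^{-8}=O(\eta^{-19/8})=o(1/\log n).$$

Summing (18) gives, uniformly in $k\le K$,

$$Q(R_{(k+1)})/c=S_k+\{c+o(1)\}k/\eta^2+o(1).\tag{19}$$

For $t<R$ in the window, $\partial\xi_t(R)/\partial t=cb(R)-c^2(R-t)$ lies in $(0,C\eta)$. So $Q$ is nondecreasing between consecutive radii, and (19) gives the first inequality in (b). The second follows from (17) and the bound on $\sum_j(x_{jk}^2-2)$, because $\sum_j(R_j-t)_+^2$ is monotone in $t$.

The grid point $t_k$ exists by (C5). As $t$ moves from $R_{(k+1)}$ to $t_k$, each of the $k$ nonzero summands either increases by at most $C\eta\log^{-2}n=o(\eta^{-2})$, or drops from a value near $c$ to zero. This proves (c). □

### Proof of Theorem 1

*Proof* Work on the events of Lemmas 1 and 3, and let $\hat t$ correspond to $\hat\lambda$. Enlarge $o_n$ so that it dominates $\omega K\log^2n$.

The grid point $t_0$ has $Q(t_0)=0$. By (16) and Lemma 3(a), every grid point with $N(t)>K$ has a larger CV score than $t_0$. Thus $N(\hat t)\le K$ and $\Lambda(\hat t)\le2K$. Lemma 2 now gives (i) and $\hat N=N(\hat t)$. Comparing $\hat t$ with each $t_k$, we obtain

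$$S_{\hat N}+(c-o_n)\frac{\hat N}{\eta^2}\le\min_{0\le k\le K}\Big\{S_k+(c+o_n)\frac k{\eta^2}\Big\}+3o_n.\tag{20}$$

The Hájek–Rényi inequality gives

$$\Pr\Big\{|S_k|>\frac{ck}{2\eta^2}\text{ for some }k\ge k_0\Big\}\le\frac{C\eta^4}{k_0}.\tag{21}$$

By (20) and (21), $\hat N=O_p(\eta^4)$.

Put $k=\lfloor u\eta^4/c^2\rfloor$ and multiply (20) by $c/\eta^2$. By Donsker's theorem, the processes on both sides converge jointly to $\mathbb B(u)+u$, uniformly on compact sets. The limit has an almost surely unique minimizer. The argmin continuous mapping theorem (Kim and Pollard 1990) and (6) give (ii).

For (iii) we use a classical ruin formula. For $\kappa>0$ and $x<1$,

$$\Pr\Big\{\min_{k\ge1}(S_k+\kappa k)>x\Big\}=1-\exp\{-\pi(\kappa)(1+\kappa-x)\}.\tag{22}$$

To verify it, write $\pi=\pi(\kappa)$. The sequence $\exp\{-\pi(S_k+\kappa k)\}$ is a martingale of mean one which tends to zero. At the first $k\ge1$ with $S_k+\kappa k\le x$, the undershoot is standard exponential. Optional stopping shows that this time is finite with probability $(1-\pi)e^{\pi x}$, which is (22).

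By (20), we have $\hat N=0$ if

$$\min_{k\ge1}\{S_k+(c-o_n)k/\eta^2\}>3o_n.$$

Conversely, $\hat N=0$ implies

$$\min_{1\le k\le K}\{S_k+(c+o_n)k/\eta^2\}\ge-3o_n.$$

By (21), removing the restriction $k\le K$ changes the probability of this event by $o(1/\log n)$. Since $\pi(\kappa)\sim2\kappa$ as $\kappa\to0$, formula (22) shows that both events have probability $\{2c+o(1)\}/\eta^2$. All the exceptional events have probability $o(1/\log n)$, and (iii) follows. □

### Proof of Theorem 2

*Proof* With probability tending to one, $\Lambda(\hat t)\le2K$. Then (11) gives $\|\Delta_0-\Delta^*\|=o(1)$, and (C4) gives $\Delta^*_{\mathcal A}=z_{\mathcal A}$.

The oracle fit is the fixed point of the contraction $\Delta\mapsto\{z+\Xi(\Delta)\}_{\mathcal A}$ on the vectors of $\mathcal D$ supported on $\mathcal A$. It is within $L\delta\sqrt q=o(1)$ of $z_{\mathcal A}$. This proves the first assertion of (i).

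For a scalar block, $Z_k$ is centred and independent of $(e,\varepsilon)$. A variance calculation gives $z_k=n^{-1/2}\sum_iZ_{ik}\psi(\varepsilon_i)+o_p(1)$. The central limit theorem and a return to the original scale complete (i).

The irrelevant part of $\Delta_0$ has norm $c\{\sum_j(R_j-\hat t)_+^2\}^{1/2}+o(1)$. By Lemma 3(b), its squared norm divided by $\eta^2$ is $2c^2\hat N/\eta^4+o_p(1)$. Now (ii) follows from Theorem 1(ii). □

### Proof of Theorem 3

*Proof* Here $c=1$ and $b(t)=t$. Up to a constant and the error in (16), the criterion is $Q(t)+s(t^2-t_*^2)/2$.

By (5), $(t_*^2-t^2)/2\le\log\Lambda(t)$ for $t\le t_*$. On the window of Lemma 3,

$$(t^2-t_*^2)/2=-\log\Lambda(t)+o(1).$$

If $N(t)>K$, the criterion is at least $\Lambda(t)/(C\log n)-s\log n$, with $\Lambda(t)\ge K/2$. At $t_0$ it is $O(s\log\log n)$. Thus $\hat N=N(\hat t)\le K$ with probability tending to one.

A grid point with $N(t)=k$ has $t\ge R_{(k+1)}$. By Lemma 3(b) and (c), $\hat N$ therefore minimizes

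$$S_k+k/\eta^2-s\log\Gamma_{k+1}$$

over $0\le k\le K$, up to uniform errors $o(k/\eta^2+s+1)$.

Put $m_n=\eta^2(\eta^2+s)$ and $k=\lfloor um_n\rfloor$. Add $s\log m_n$ and divide by $\eta^2+s$. For uniform order statistics, $\sup_k\Gamma_k/k=O_p(1)$. Also $\Gamma_k/k\to1$ in probability, uniformly over $k\ge k_n$, whenever $k_n\to\infty$. The rescaled process therefore converges in law, uniformly on compact subsets of $(0,\infty)$, to

$$\sqrt{1-\varpi}\,\mathbb B(u)+u-\varpi\log u .$$

It remains to exclude escape to the endpoints. For large $u$, inequality (21) bounds the rescaled process below by $u/3-\log u-O_p(1)$, with probability close to one.

On $[0,u_0]$ with $u_0<1$, it is bounded below by

$$-O_p(\sqrt{u_0})+\varpi\{\log(1/u_0)-O_p(1)\}-o_p(1).$$

As $u_0\to0$, this tends to infinity if $\varpi>0$. If $\varpi=0$, it tends to zero, whereas the minimum of the limit process is almost surely negative. Hence $\hat N/m_n$ is tight in $(0,\infty)$.

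The limit has a unique minimizer. For $\varpi=1$ this is immediate. For $\varpi<1$ it holds because the process is continuous and Gaussian with nondegenerate increments (Kim and Pollard 1990, Lemma 2.6). The argmin theorem proves the first assertion.

With probability tending to one, $\hat t$ lies in the window, so $\hat t^2/v_n\to1$. Also $\sum_{j\in\mathcal A}z_j^2=O_p(s)$. By (11), the relevant coordinates contribute $sv_n\{1+o_p(1)\}$ to $\|\Delta_0\|^2$. By Lemma 3(b), the others contribute $O_p(s+v_n)$. This is $o_p(sv_n)$ when $s\to\infty$. □

### Proof of Theorem 4

*Proof* By (9) and (10), up to a constant and an error $O\{(1+\kappa)\omega\Lambda_1\}$, the criterion $\mathrm{CV}_\kappa$ equals

$$Q_\kappa(t)=Q(t)+\kappa\sum_j\{g'(R_j)+(q-1)g(R_j)/R_j\}.$$

We have $Q_\kappa\ge Q$ and $Q_\kappa(t_0)=0$. Lemma 3(a) again gives $\hat N=N(\hat t)\le K$. On this range the error is $o(1)$, and the proof of Theorem 2(i) applies unchanged.

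In Case V, for large $n$ we have $\kappa(q-1)/x\ge b(x)$ throughout $[\sqrt q,R_*]$. Each $R_j>t$ therefore contributes at least $g'(R_j)\ge1$ to $Q_\kappa(t)$. Thus $Q_\kappa(t)\ge N(t)$, and (i) follows.

In Case L, $Q_\kappa(t)=Q(t)+c\kappa N(t)$ whenever $N(t)\le K$. Since $N(t_k)\le k$, inequality (20) holds with $S_k$ replaced by $S_k+\kappa k$.

For fixed $\kappa$, the argument for Theorem 1(iii) and the continuity of (22) give

$$\Pr(\hat N=0)\to1-e^{-(1+\kappa)\pi(\kappa)}=\pi(\kappa).$$

If $\kappa_n\to\infty$, the same sufficient condition for $\hat N=0$ gives $\liminf\Pr(\hat N=0)\ge\pi(\kappa)$ for every fixed $\kappa$. Letting $\kappa\to\infty$ completes the proof. □

## References

Arlot, S. (2009). Model selection by resampling penalization. *Electronic Journal of Statistics*, *3*, 557–624.

Chetverikov, D., Liao, Z., Chernozhukov, V. (2021). On cross-validated Lasso in high dimensions. *The Annals of Statistics*, *49*, 1300–1317.

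Dæhlen, I., Hjort, N. L., Hobæk Haff, I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.

Donoho, D., Johnstone, I. (1995). Adapting to unknown smoothness via wavelet shrinkage. *Journal of the American Statistical Association*, *90*, 1200–1224.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *Journal of the American Statistical Association*, *99*, 619–632.

Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, *96*, 1348–1360.

Fan, Y., Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. *Journal of the Royal Statistical Society, Series B*, *75*, 531–552.

Homrighausen, D., McDonald, D. (2014). Leave-one-out cross-validation is risk consistent for lasso. *Machine Learning*, *97*, 65–78.

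Kim, J., Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics*, *18*, 191–219.

Leng, C., Lin, Y., Wahba, G. (2006). A note on the lasso and related procedures in model selection. *Statistica Sinica*, *16*, 1273–1284.

Miolane, L., Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *The Annals of Statistics*, *49*, 2313–2335.

Rahnama Rad, K., Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *Journal of the Royal Statistical Society, Series B*, *82*, 965–996.

Schumaker, L. (1981). *Spline functions: basic theory*. New York: Wiley.

Shao, J. (1993). Linear model selection by cross-validation. *Journal of the American Statistical Association*, *88*, 486–494.

Shao, Q.-M. (1995). Strong approximation theorems for independent random variables and their applications. *Journal of Multivariate Analysis*, *52*, 107–130.

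Shibata, R. (1976). Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika*, *63*, 117–126.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, *9*, 1135–1151.

Stephenson, W., Broderick, T. (2020). Approximate cross-validation in high dimensions with guarantees. In *Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics*.

Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *Journal of the Royal Statistical Society, Series B*, *39*, 44–47.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, *58*, 267–288.

Wang, H., Li, R., Tsai, C.-L. (2007). Tuning parameter selectors for the smoothly clipped absolute deviation method. *Biometrika*, *94*, 553–568.

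Wang, L., Kim, Y., Li, R. (2013). Calibrating nonconvex penalized regression in ultra-high dimension. *The Annals of Statistics*, *41*, 2505–2536.

Woodroofe, M. (1982). On model selection and the arc sine laws. *The Annals of Statistics*, *10*, 1182–1194.

Yao, W., Lindsay, B., Li, R. (2012). Local modal regression. *Journal of Nonparametric Statistics*, *24*, 647–663.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, *38*, 894–942.

Zhao, W., Zhang, R., Liu, J., Lv, Y. (2014). Robust and efficient variable selection for semiparametric partially linear varying coefficient model based on modal regression. *Annals of the Institute of Statistical Mathematics*, *66*, 165–191.
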